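# Between Steepest Descent and the Alternate Step Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai's alternate step (AS) gradient method follows each steepest descent (SD) step with a Barzilai–Borwein (BB) step in order to break zigzags. We ask how much of the BB step is needed, by replacing it with an average that gives weight $\omega$ to SD and $1-\omega$ to BB. We consider symmetric positive definite systems with condition number $\kappa>1$, and starting gradients with nonzero components in both extreme eigenspaces.

If the reciprocal stepsizes are averaged and $1/2<\omega<1$, then in every dimension and from every such start the method locks into the worst zigzag, whose factor is $(\kappa-1)/(\kappa+1)$. From almost every start it is then strictly slower than SD. If $\omega<1/2$, almost no start locks.

If the stepsizes themselves are averaged, the value $1/2$ separates a nonempty open set of locking starts from a null set, and a second threshold appears. Every start locks if $11\sqrt\kappa\le\omega/(1-\omega)<\infty$, whereas for $1\le\omega/(1-\omega)\le\sqrt{\kappa/5}$ some three-dimensional problem has a superlinearly convergent orbit. Finally, no fixed $\omega>0$ allows convergence faster than $\exp(-O(k^2))$. This order is attained in two dimensions when $0<\omega<1/2$.

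*Keywords:* Linear system; Gradient method; Alternate step; Zigzag; Convergence rate

*Mathematics Subject Classifications:* 65K05; 65F10

## 1. INTRODUCTION

Consider the linear system
$$Ax=f,\qquad A\in R^{n\times n}\ \text{symmetric positive definite},\tag{1.1}$$
and the gradient method $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=Ax_k-f$. The steepest descent (SD) stepsize and the stepsize of Barzilai and Borwein (BB) [2] are
$$\alpha_k^{\rm SD}=\frac{g_k^Tg_k}{g_k^TAg_k},\qquad \alpha_k^{\rm BB}=\alpha_{k-1}^{\rm SD}.\tag{1.2}$$

Akaike [1] proved that the SD method ends in a zigzag between two directions. To avoid this, Dai [3] proposed the alternate step (AS) method, which uses $\alpha_k^{\rm SD}$ for odd $k$ and $\alpha_k^{\rm BB}$ for even $k$; see also [13]. He proved that in two dimensions it has $R$-order $\sqrt3$ from almost every start. In formula (4.29) of [3] he also joined the two methods by the class
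$$\alpha_k=\begin{cases}\alpha_k^{\rm SD},&k\text{ odd};\\ \omega_k\alpha_k^{\rm SD}+(1-\omega_k)\alpha_k^{\rm BB},&k\text{ even},\end{cases}\qquad \omega_k\in[0,1],\tag{1.3}$$
and observed that all its members converge $R$-linearly. That result does not distinguish the slow end of the class from the fast end. The purpose of this article is to find where the zigzag breaks. One might expect a gradual improvement as $\omega_k$ decreases from 1. In fact the method first becomes worse.

Akaike's theorem has been extended to several stepsize rules that depend on the current gradient alone [6,8,12]. Among such rules, the one of Dai and Yang [5] produces stepsizes tending to $2/(\lambda_1+\lambda_n)$, the limit that we also meet below.

Methods with retards behave quite differently. Gu [7] proved doubly exponential convergence of cyclic SD when the cycle is long enough relative to the number of distinct eigenvalues, and Li and Wang [10] classified all its orbits for two distinct eigenvalues. Convex combinations of the two BB stepsizes remain superlinear in two dimensions [4]. On the negative side, Yang and Yuan [14] determined the worst-case asymptotic rate of the BB method, and Li, Jiang and Hong [9] found an open set of problems in each dimension $n\ge4$ on which it is not superlinear. None of these results covers the interior of (1.3), and we know of no analysis of it beyond $R$-linear convergence. Our main theorems hold for every spectrum, and several hold for every starting point.

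Section 2 describes the methods and proves two monotonicity lemmas. Section 3 treats two dimensions. Section 4 establishes the threshold $\omega=1/2$ in any dimension. Section 5 shows that, for a constant weight in (1.3), the threshold for locking from every start on every problem with condition number $\kappa$ is $1-\omega\asymp\kappa^{-1/2}$. The last section discusses what remains open.

## 2. AVERAGED STEP GRADIENT METHODS

After an orthogonal transformation and the merging of equal eigenvalues, we may take $A={\rm diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_1<\dots<\lambda_n$ and $n\ge2$. This affects neither the stepsizes, nor the gradient norms, nor statements about almost every start. Put
$$\kappa=\lambda_n/\lambda_1,\qquad S=\lambda_1+\lambda_n,\qquad \rho=(\kappa-1)/(\kappa+1).$$
**Throughout, a start means a point with $g_1^{(1)}g_1^{(n)}\neq0$.** By induction every $\alpha_k^{-1}$ then lies in $(\lambda_1,\lambda_n)$, and these two components never vanish.

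For a vector $g\ne0$ define
$$w_i=\frac{(g^{(i)})^2}{\|g\|^2},\qquad a(g)=\sum_iw_i\lambda_i,\qquad V(g)=\sum_iw_i(\lambda_i-a(g))^2,\qquad \Pi(g)=w_1w_n.$$
We say that the method **locks** if $\Pi(g_k)\to1/4$, that is, if $w\to(\frac12,0,\dots,0,\frac12)$. In that case
$$\alpha_k\to2/S,\qquad \|g_{k+1}\|/\|g_k\|\to\rho ,$$
which is the worst-case factor of the SD method.

Two members of (1.3) receive special attention. The *direct rule* $D(\omega)$ has $\omega_k\equiv\omega$. The *reciprocal rule* $R(\omega)$ uses
$$1/\alpha_k=\omega/\alpha_k^{\rm SD}+(1-\omega)/\alpha_k^{\rm BB}\qquad(k\text{ even}).$$
Both reduce to AS for $\omega=0$ and to SD for $\omega=1$. We write $K=\omega/(1-\omega)$.

The $j$th *cycle* takes $g=g_{2j-1}$ to $g'=g_{2j}$ and then to $g''=g_{2j+1}$. Let $a=a(g)$, $b=a(g')$ and $c=1/\alpha_{2j}$, and let $V,V',V''$ be the three variances. Then
$$c=\theta b+(1-\theta)a,\qquad \theta=\frac{\omega_{2j}\,c}{b},\qquad z:=\frac{\theta}{1-\theta}=\frac{\omega_{2j}}{1-\omega_{2j}}\cdot\frac ab.\tag{2.1}$$
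Thus $z=Ka/b$ for $D(\omega)$, while $\theta=\omega$ and $z=K$ for $R(\omega)$. Set
$$P=c-a=\theta(b-a),\qquad Q=b-c=(1-\theta)(b-a),\qquad N=V'+Q^2.$$
Direct calculation gives
$$\frac{\|g'\|}{\|g\|}=\frac{\sqrt V}{a},\qquad \frac{\|g''\|}{\|g'\|}=\frac{\sqrt N}{c},\qquad w_i''=w_i\frac{(\lambda_i-a)^2(\lambda_i-c)^2}{VN}.\tag{2.2}$$

Let $q_0=g/\|g\|$ and $q_1=(A-aI)q_0/\sqrt V$. These vectors are orthonormal, $q_1$ is parallel to $g'$, and
$$Aq_0=aq_0+\sqrt V q_1,\qquad Aq_1=\sqrt Vq_0+bq_1+p,\qquad p\perp q_0,q_1.\tag{2.3}$$
In particular $V'=V+\|p\|^2\ge V$, which is Akaike's inequality.

Let $\varphi(\lambda)=(\lambda-\lambda_1)(\lambda_n-\lambda)$. The matrix $\varphi(A)$ is positive semidefinite. With $e_i=q_i^T\varphi(A)q_i\ge0$ and $E=e_0/V$ we have
$$\varphi(a)=V(1+E),\qquad \varphi(b)=V'+e_1.\tag{2.4}$$
Consequently
$$\Pi(g')=(1+E)^2\,\Pi(g),\qquad \Pi(g'')=F^2\,\Pi(g),\qquad F:=(1+E)\frac{\varphi(c)}N.\tag{2.5}$$

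The next lemma shows that a whole cycle cannot decrease $\Pi$ as long as $c$ is at least as close to $b$ as to $a$.

**LEMMA 2.1** *We always have $F\ge\theta(1+E)$. If $\theta\ge1/2$, then*
$$F\ge\min\Big\{\frac32,\ 1+\frac E4+\frac{(1-\theta)(2\theta-1)(b-a)^2}{N}\Big\}.\tag{2.6}$$

*Proof* Since $\varphi''=-2$,
$$\varphi(c)=\theta\varphi(b)+(1-\theta)\varphi(a)+\theta(1-\theta)(b-a)^2.\tag{2.7}$$
By (2.4) this is at least $\theta(V'+Q^2)=\theta N$. This proves the first claim, and also (2.6) when $E\ge2$.

Let $\sigma=S-a-b$. From (2.3), $q_1^T\varphi(A)q_0=\sqrt V\sigma$. The Cauchy–Schwarz inequality for $\varphi(A)$ therefore gives $\sigma^2\le Ee_1$. Expanding $\varphi$ about $b$ and using $S-2b=\sigma-P-Q$, we obtain
$$\varphi(c)-N=e_1-Q\sigma+Q(P-Q)\ge-\tfrac14Q^2E+Q(P-Q).$$
Here $Q(P-Q)=(1-\theta)(2\theta-1)(b-a)^2\ge0$ and $Q^2\le N$. For $E\le2$ it follows that
$$F\ge(1+E)\Big(1-\frac E4\Big)+\frac{Q(P-Q)}N\ge1+\frac E4+\frac{Q(P-Q)}N.\qquad■$$

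The variance is monotone under the same condition. The proof adapts the Cauchy–Schwarz argument used for exact steps in [6].

**LEMMA 2.2** *If $\theta\ge1/2$, then $V''\ge V$.*

*Proof* The vector $h=(A-cI)q_1=\sqrt Vq_0+Qq_1+p$ is parallel to $g''$, and $\|h\|^2=N$. The vector $u=Qq_0-\sqrt Vq_1$ is orthogonal to $h$. Hence, by (2.3),
$$u^T(A-a(h)I)h=h^T(A-cI)u=\sqrt V\,[Q(Q-P)-N]=-\sqrt V\,(V'+PQ).$$
The left side has modulus at most $\|u\|\sqrt{V''N}$, so
$$V''\ge V\,\frac{(V'+PQ)^2}{(V+Q^2)(V'+Q^2)}.$$
Since $V'\ge V$ and $PQ\ge Q^2$, the fraction is at least 1. ■

## 3. CONVERGENCE ANALYSES: TWO-DIMENSIONAL CASE

Let $n=2$. As in [2,3] we follow the logarithmic ratio $t=\log r$, where $r=w_2/w_1$. An SD step replaces $r$ by $1/r$. Hence $a/b=(1+\kappa r)/(\kappa+r)$, and (2.2) yields
$$t''=-t+2\log\frac{zr+1}{z+r}.\tag{3.1}$$
We write $t_j$ for the value at the beginning of cycle $j$.

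**THEOREM 3.1** *Suppose that $n=2$.*

(i) *If $1/2\le\omega_k\le\bar\omega<1$ for all $k$, the method (1.3) locks from every start.*

(ii) *For $D(\omega)$ or $R(\omega)$ with $0<\omega<1/2$, there is a number $T$ such that $|t_1|\ge T$ implies*
$$\log\|g_k\|=-\frac{k^2}{8}\log\frac{1-\omega}{\omega}+O(k).\tag{3.2}$$
*For $R(\omega)$, and for $D(\omega)$ with $\omega<1/(\kappa+1)$, relation (3.2) holds whenever $t_1\ne0$.*

*Proof* (i) For $\omega_k=1/2$, relation (3.1) reads $t''=-t+\psi(t)$, where
$$\psi(t)=2\log\frac{\kappa\cosh t+1}{\cosh t+\kappa}.$$
This function is even, vanishes at 0, and increases strictly with $|t|$. The right side of (3.1) increases with $z$ if $t>0$, decreases with $z$ if $t<0$, and tends to $t$ as $z\to\infty$. For the permitted weights we therefore have
$$-t+\psi(t)\le t''<t\quad(t>0),\qquad t<t''\le-t+\psi(t)\quad(t<0).$$

Define $\ell(t)=|t|$ for $t\le0$. For $t>0$, let $\ell(t)$ be the positive solution $s$ of $s+\psi(s)=t$.

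If $t<0$, then $\ell(t'')\le\ell(t)$, and equality requires $t''>0$. If $t>0$ and $s=\ell(t)$, then $-s=-t+\psi(s)<t''<t$, so $\ell(t'')<\ell(t)$. Thus $\ell$ never increases, and two consecutive cycles decrease it strictly unless $t=0$. The function $\ell$ is continuous with compact level sets, and the weights range over a compact set. It follows that $t_j\to0$.

(ii) For $D(\omega)$, relation (3.1) gives
$$t''=-t\pm2\log(K\kappa^{\pm1})+O(e^{-|t|})\qquad\text{as }t\to\pm\infty.$$
For $R(\omega)$ the same holds with $\kappa$ replaced by 1. In either case, when $|t|$ is large, two cycles increase it by $4\log(1/K)+O(e^{-|t|})$. So for large $|t_1|$ the errors are summable, and $|t_j|=2j\log(1/K)+O(1)$.

Along such an orbit $V\asymp e^{-|t_j|}$ and $N\asymp1$. By (2.2), cycle $j$ changes $\log\|g\|$ by $-|t_j|/2+O(1)$. Summation gives (3.2).

In the last two cases of the statement, $z\le\bar z$ for a constant $\bar z<1$. By (3.1), $|t''|-|t|$ is then bounded below by a positive constant on $|t|\ge|t_1|$. Hence $|t_j|$ eventually exceeds $T$. ■

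## 4. CONVERGENCE ANALYSES: ANY-DIMENSIONAL CASE

We begin with a locking theorem in which the weights may be chosen in any way, adaptively or not.

**THEOREM 4.1** *Suppose that $1/2<\theta_-\le\theta\le\theta_+<1$ in all but finitely many cycles. Then the method (1.3) locks. In particular, $R(\omega)$ locks from every start if $1/2<\omega<1$.*

*Proof* By (2.5) and Lemma 2.1, the sequence $\Pi(g_{2j-1})$ is eventually nondecreasing. It is positive and at most $1/4$, so $F\to1$. Since $N$ is bounded, (2.6) implies $E\to0$ and $b-a\to0$.

Let $w$ be a limit point of the weights of $g_{2j-1}$. Then $w_1w_n>0$, and $\sum_iw_i\varphi(\lambda_i)=0$ because $e_0=EV\to0$. Thus $w$ is supported exactly on $\lambda_1$ and $\lambda_n$. At such a point $a$ and $b$ are continuous and $a+b=S$. As $a=b$, we get $w_1=w_n=1/2$.

Hence $\Pi(g_{2j-1})\to1/4$. By (2.5), also $\Pi(g_{2j})\to1/4$. ■

The proof is unchanged if finitely many extra SD steps are inserted after each cycle, since these steps do not decrease $\Pi$. The theorem therefore also covers Dai's scheme of one BB step after $m-1$ SD steps [3, (2.2)], when that BB step is averaged in the same way.

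For the direct rule, $\theta$ depends on $a/b$ and can fall below $1/2$. The variance provides an exact test for locking.

**THEOREM 4.2** *Suppose that $1/2<\omega\le\omega_k\le\bar\omega<1$ for all $k$. The method (1.3) locks if and only if, for some $j$,*
$$V(g_{2j-1})>\omega(1-\omega)S^2-\lambda_1\lambda_n.\tag{4.1}$$
*Consequently, for $D(\omega)$ the locking starts form a nonempty open set. This set contains every start if $\omega\ge\kappa/(\kappa+1)$.*

*Proof* Locking implies $V\to S^2/4-\lambda_1\lambda_n$, which exceeds the right side of (4.1).

Conversely, let $v=V(g_{2j-1})>0$ satisfy (4.1), and write $\{\varphi\ge v\}=[a_-,a_+]$. Then
$$a_-+a_+=S,\qquad a_-a_+=\lambda_1\lambda_n+v>\omega(1-\omega)S^2.$$
Hence $a_->(1-\omega)S$ and $a_+<\omega S$.

In any cycle with $V\ge v$, relation (2.4) and $V'\ge V$ place $a$ and $b$ in $[a_-,a_+]$. Therefore
$$1<\frac{Ka_-}{a_+}\le z\le\frac{\bar\omega\kappa}{1-\bar\omega}.$$
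Lemma 2.2 gives $V''\ge v$. By induction these bounds hold in all later cycles, and Theorem 4.1 applies.

Openness follows from the continuity of the cycle map. The right side of (4.1) is nonpositive when $\omega\ge\kappa/(\kappa+1)$. ■

The test is often met at once. Take $x_1=0$ and $f=(1,\dots,1)^T$, so that $V(g_1)$ is the variance of the eigenvalues. For the matrix ${\rm diag}(2000,1000,200,100,20,10,2,1)$ used in [3], (4.1) holds for $0.87\le\omega<1$. For equally spaced eigenvalues we have $V(g_1)+\lambda_1\lambda_n\ge S^2/12$, so it holds for $0.91\le\omega<1$, whatever $n$ and $\kappa$ may be.

We next show that the constant $1/2$ cannot be lowered. The proof is the usual stable manifold argument. Null sets are pulled back along the iteration as Yu [15] does for the SD method.

**THEOREM 4.3** *For $D(\omega)$ or $R(\omega)$ with $0\le\omega<1/2$ or $\omega=1$, the locking starts form a set of measure zero.*

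*Proof* Use the coordinates $t=\log(w_n/w_1)$ and $\xi_i=g^{(i)}/g^{(1)}$ for $1<i<n$. A cycle is the real analytic map $\Phi$ of $R^{n-1}$ given by
$$t''=t+2\log\frac{(\lambda_n-a)(\lambda_n-c)}{(a-\lambda_1)(c-\lambda_1)},\qquad \xi_i''=\xi_i\frac{(\lambda_i-a)(\lambda_i-c)}{(\lambda_1-a)(\lambda_1-c)}.$$
Locking means convergence to the fixed point 0. On $\xi=0$, both rules satisfy
$$a-\tfrac S2=\tfrac14(\lambda_n-\lambda_1)t+O(t^2),\qquad c-\tfrac S2=\tfrac14(1-2\omega)(\lambda_n-\lambda_1)t+O(t^2).$$
It follows that $\Phi'(0)$ is diagonal, with entries
$$\mu=4\omega-3,\qquad \Lambda_i=\Big(\frac{2\lambda_i-S}{\lambda_n-\lambda_1}\Big)^2<1.$$
At $(t,0)$ with $t\ne0$ small, $\Phi'$ is diagonal and nonsingular, since $a$ and $c$ are not eigenvalues. By analyticity the Jacobian is nonzero almost everywhere. Preimages of null sets under $\Phi$ are therefore null.

Let $\Lambda=\max_i\Lambda_i$, with $\Lambda=0$ if $n=2$. Choose $\epsilon>0$ with $\Lambda+\epsilon<1-\epsilon$, and also $|\mu|-\epsilon>1$ if $\omega<1/2$. In the maximum norm, take a ball $B$ about 0 on which $\|\Phi'-\Phi'(0)\|\le\epsilon$. It suffices to prove that the Borel set $W$ of points whose orbits stay in $B$ and tend to 0 is null.

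Suppose that two distinct points of $W$ have the same $\xi$. By induction, the differences of their orbits satisfy
$$\|\delta\xi_j\|\le|\delta t_j|,\qquad |\delta t_{j+1}|\ge(|\mu|-\epsilon)|\delta t_j|.$$
For $\omega<1/2$ this contradicts boundedness.

For $\omega=1$ we have $\Phi(t,0)=(t,0)$. Hence $\|\xi''\|\le(\Lambda+\epsilon)\|\xi\|$ and $|t''-t|\le\epsilon\|\xi\|$ in $B$. Both orbits then satisfy $t_j=O((\Lambda+\epsilon)^j)$, which contradicts $|\delta t_{j+1}|\ge(1-\epsilon)|\delta t_j|$.

So $W$ meets each line $\xi={\rm const}$ at most once. Fubini's theorem completes the proof. ■

**COROLLARY 4.4** *From almost every start, the SD method satisfies $\lim\|g_k\|^{1/k}<\rho$. Hence, from almost every start at which (1.3) locks, it is strictly slower than SD in the $R$-factor. For $R(\omega)$ with $1/2<\omega<1$, this means almost every start.*

*Proof* By Akaike's theorem [1], the SD weights tend to $(\pi,0,\dots,0,1-\pi)$ along odd iterations and to $(1-\pi,0,\dots,0,\pi)$ along even ones, for some $0<\pi<1$. The limiting Rayleigh quotients $a,b$ have sum $S$. The limiting two-step factor is
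$$(1-\lambda_1/a)(1-\lambda_1/b)=1-\frac{\lambda_1\lambda_n}{ab}.$$
This is less than $\rho^2$ unless $\pi=1/2$. Theorem 4.3 with $\omega=1$ excludes that case almost everywhere. ■

Weights below $1/2$ make the worst zigzag unstable, but they do not restore the behavior of the AS method.

**THEOREM 4.5** (i) *If $\omega_k\ge\omega>0$ for all $k$, then from every start there is a constant $C$ such that $\|g_k\|\ge e^{-Ck^2}$ for all $k$. The same holds for $R(\omega)$.*

(ii) *For each $\omega\in(0,1)$ and $M\ge1$ there are constants $C$ and $\epsilon<\min\{1/2,1/C\}$, independent of $n$ and $\kappa$, with the following property. Suppose that the spectrum lies in $(0,\epsilon\lambda_n]\cup[(1-\epsilon)\lambda_n,\lambda_n]$, and that the ratio $r$ of the total weights of $g_1$ on the upper and lower parts lies in $[1/M,M]$. Then $D(\omega)$ satisfies*
$$\|g_k\|\ge|g_1^{(1)}|(1-C/\kappa)^{k-1}.$$

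*Proof* (i) By (2.1), $\theta\ge\omega/\kappa$. Lemma 2.1 then gives $\Pi(g_{2j+1})\ge(\omega/\kappa)^{2j}\,\Pi(g_1)$. Since $N\ge V\ge(\lambda_n-\lambda_1)^2\Pi(g)$, relation (2.2) gives
$$\|g''\|\ge(1-1/\kappa)^2\,\Pi(g)\,\|g\|.$$
Multiplying these bounds proves the claim for odd $k$. For even $k$, use $\|g_{k+1}\|\le\kappa\|g_k\|$.

(ii) Scale so that $\lambda_n=1$. Let $\epsilon\to0$, with $r$ in a compact subset of $(0,\infty)$. Uniformly in the spectrum and in the weights,
$$a\to\frac r{1+r},\qquad b\to\frac1{1+r},\qquad r''\to H(r):=\frac1r\Big(\omega r+\frac{1-\omega}r\Big)^2.$$
We have $\omega^2\le H(r)<r$ for $r>1$, and $(1-\omega)^2\le H(r)\le r^{-3}$ for $r\le1$.

Let $s=\min\{1/M,\ \omega^2/2,\ (1-\omega)^2/2\}$. Then $H$ maps $[s,2s^{-3}]$ into its interior. For small $\epsilon$, the true ratio therefore stays in this interval in all cycles, and $\alpha_k\le C$ with $C=C(\omega,M)$. Reduce $\epsilon$ so that $C\epsilon<1$. Each iteration then multiplies $g^{(1)}$ by at least $1-C/\kappa>0$. ■

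## 5. LOCKING FROM EVERY STARTING POINT

In two dimensions, $D(\omega)$ locks from every start for all $\omega\in[1/2,1)$. In higher dimensions, Theorem 4.2 guarantees this when $K\ge\kappa$. We now show that the correct order is $\sqrt\kappa$.

A cycle can decrease $\Pi$ only when $a$ is small. The idea is to show that any return to small values of $a$ pays for this loss in advance.

**THEOREM 5.1** *If $\omega<1$ and $K\ge11\sqrt\kappa$, then $D(\omega)$ locks from every start, in every dimension.*

*Proof* By Theorem 4.2 we may assume $K<\kappa$, and hence $K>121$. Scale so that $\lambda_n=1$ and $\lambda_1=\delta=1/\kappa$. Then
$$121/K^2\le\delta<1/K.$$
Write $a''=a(g'')$, and let a tilde denote subtraction of $\delta$. The proof has three parts.

(I) We derive two inequalities. Apply the Cauchy–Schwarz inequality for $A-\delta I$ to the vectors $q_1$ and $(A-cI)q_1$. Their cross term is $V'+Q\tilde b=N+Q\tilde c$, so
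$$N\,\tilde b\,\tilde a''\ge(N+Q\tilde c)^2.\tag{5.1}$$
Since $I-A$ is positive semidefinite, (2.3) gives $V\le(1-a)(1-b)$. Thus $(1+E)(1-b)\ge\max\{\tilde a,1-b\}$. As $\varphi(c)\ge\theta\varphi(b)$ by (2.7), we obtain
$$\frac{FN}{\tilde b}\ge\theta\max\{\tilde a,\,1-b\}.\tag{5.2}$$

(II) We prove that every cycle satisfies
$$Fa''\ge\min\{2a,\ 4/K\}.\tag{5.3}$$

Suppose first that $a>b$. Then $Q<0$, $z>K$ and $\theta>0.99$.

- If $N\le4|Q|\tilde c$, then
$$F\ge\frac{\varphi(c)}N\ge\frac{1-c}{4|Q|}\ge\frac{|P|}{4|Q|}=\frac z4.$$
Hence $Fa''\ge K\delta/4\ge4/K$.
- If $N>4|Q|\tilde c$, then (5.1) gives $\tilde a''\ge9N/(16\tilde b)$. Since $\tilde a+(1-b)\ge1-\delta$, relation (5.2) gives $Fa''\ge\frac9{32}\theta(1-\delta)>1/4>4/K$.

Suppose next that $a\le b$. Then $Q\ge0$, and (5.1) gives $\tilde a''\ge(N+Q\tilde c)/\tilde b\ge\max\{N/\tilde b,\,Q\}$. By (5.2) and $F\ge\theta$,
$$Fa''\ge\theta\max\{\tilde a,\ 1-b,\ Q\}.\tag{5.4}$$

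- If $z<1$, then $a/b<1/K$, and
$$\theta Q=\frac{z(b-a)}{(1+z)^2}\ge\frac{Ka}4\Big(1-\frac ab\Big)\ge\frac{K-1}4\,a\ge2a.$$
- If $z\ge1$, then $\theta\ge1/2$. So (5.3) follows from (5.4) unless both $\tilde a<8/K$ and $1-b<8/K$. In that remaining case $a<9/K$, $z<10$ and $b-a>0.85$. Therefore $\theta Q>0.85/22>4/K$.

This proves (5.3).

(III) Define $G(a)=\min\{1,Ka/4\}$. By Lemma 2.1, $F\ge1$ if $z\ge1$, and $F\ge z/2\ge Ka/2$ if $z<1$. Together with (5.3), this yields
$$F\,G(a'')\ge\min\{1,Ka/2\}=G(2a).$$
Hence the positive bounded quantity $\Pi(g)\,G(a(g))^2$ never decreases over a cycle.

If $z<2$, then $a<2/K$ and $G(2a)=2G(a)$, so this quantity grows by a factor of at least 4. That can happen only finitely often. Thereafter $2\le z\le K\kappa$, and Theorem 4.1 applies. ■

For smaller $K$, an averaged step can nearly annihilate an interior component, and this can recur forever.

**THEOREM 5.2** *Suppose that $1\le K\le\sqrt{\kappa/5}$ and $A={\rm diag}(1,(\kappa+1)/2,\kappa)$. Then $D(\omega)$ has a start for which $\log\|g_k\|\le-\beta k^2+O(k)$ with $\beta>0$. In particular, it does not lock from every start.*

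*Proof* Let $h=(\kappa-1)/2$. Use the coordinates $u=w_1/w_3$ and $s=w_1/w_2$ on the box
$$\mathcal B=\{0<u\le u_0,\ |s-s_*|\le\epsilon\},\qquad s_*=\frac{\kappa+1}{8(K\kappa-1)},$$
where $\epsilon<s_*$ and $u_0$ will be chosen small. We follow two cycles.

*First cycle.* As $u\to0$, uniformly in $s$, we have $\lambda_3-a\sim uh(2+1/s)$. Up to factors $1+o(1)$, the weights after the SD step are proportional to
$$(4,\ 1/s,\ u(2+1/s)^2).$$
Thus $b\to\lambda_2-4sh/(4s+1)$, and $c$ tends to a strictly decreasing function of $s$. Solving $(a-c)/(c-b)=Ka/b$ shows that this function equals $\lambda_2$ at $s=s_*$.

After the cycle the weights are proportional to $(1,\zeta,v)$, where
$$\zeta=\frac{1+o(1)}{4s}\Big(\frac{c-\lambda_2}{c-\lambda_1}\Big)^2,\qquad v=(1+o(1))\,u\Big(1+\frac1{2s}\Big)^2\Big(\frac{\lambda_3-c}{c-\lambda_1}\Big)^2.$$
Note that $1+1/(2s_*)<1+4K$. We can therefore fix $\epsilon$ and $\eta>0$ so that, for all small $u_0$:

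- $0<v\le(1-\eta)(1+4K)^2u$ on $\mathcal B$;
- $c-\lambda_2$ has opposite signs on the two sides $s=s_*\pm\epsilon$;
- on those sides, $\zeta$ exceeds a positive constant independent of $u_0$.

*Second cycle.* Suppose that $\zeta\le Mv^2$ for a fixed $M$. As $v\to0$ we have $a-\lambda_1\sim2hv$. Up to factors $1+o(1)$, the weights after the SD step are proportional to $(v,\ \zeta/(4v),\ 1)$.

Hence $b\to\lambda_3$ and $(c-\lambda_1)/(\lambda_3-c)\to K/\kappa<1$. In particular, the limit of $c$ is less than $\lambda_2$. The new coordinates are
$$u^+=(1+o(1))(K/\kappa)^2v,\qquad s^+=(1+o(1))\,C_0v^2/\zeta,\tag{5.5}$$
where $C_0>0$ does not depend on $M$. Fix $M>2C_0/(s_*-\epsilon)$. Since $\kappa\ge5K^2\ge K(1+4K)$, we can now choose $u_0$ so small that $u^+\le\gamma u$ for a constant $\gamma<1$, and that $\zeta>Mv^2$ on the two sides of $\mathcal B$.

*Choice of the start.* Take any path in $\mathcal B$ joining its two sides. Somewhere on it the first cycle has $c=\lambda_2$, and there $\zeta=0$. The path therefore has a subpath along which $\zeta/v^2$ stays in $[0,M]$ and runs from 0 to $M$.

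By (5.5), and after reducing $u_0$ if necessary, $s^+$ runs along this subpath from $+\infty$ to a value below $s_*-\epsilon$. So two cycles map some closed piece of it continuously onto a path in $\mathcal B$ that again joins the two sides, and $u^+\le\gamma u$ on this piece.

Repeating the construction gives nested compact parameter intervals. A point of their intersection is a start for which every $g_{4j+1}$ lies in $\mathcal B$, with $u\le\gamma^ju_0$.

At these iterates $V=O(\gamma^j)$. By (2.2), the SD step from $g_{4j+1}$ multiplies the gradient norm by $O(\gamma^{j/2})$. Each of the next three steps multiplies it by at most $\kappa$. The stated bound follows. ■

## 6. CONCLUSIONS AND DISCUSSION

The passage from steepest descent to the AS method is not a gradual improvement. If the reciprocal of the second stepsize stays strictly and uniformly between the SD Rayleigh quotient and the midpoint of the SD and BB quotients, the method is driven into the worst zigzag. For the reciprocal rule, $\omega=1/2$ separates locking from every start from locking from almost none, for every spectrum. For Dai's direct rule, the same value decides whether the worst zigzag attracts an open set or a null set, while locking from every start on every problem requires $1-\omega$ to be at most of order $\kappa^{-1/2}$. The $R$-order $\sqrt3$ of the AS method is lost under any fixed positive weight.

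Three questions are not settled here.

1. For $n\ge3$, fixed $\omega\in(1/2,1)$ and large $\kappa$, we have not proved that $D(\omega)$ locks from almost every start. Theorem 5.2 shows that exceptions exist, but does not give their measure.
2. The borderline rule $D(1/2)$ is completely understood only for $n=2$.
3. For $\omega<1/2$ and $n\ge3$, Theorems 4.3 and 4.5 do not determine the typical rate. Avoiding the worst zigzag need not mean fast convergence, as Theorem 4.5(ii) shows.

## References

[1] H. Akaike (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, **11**, 1–16.

[2] J. Barzilai and J.M. Borwein (1988). Two-point step size gradient methods. *IMA J. Numer. Anal.*, **8**, 141–148.

[3] Y.H. Dai (2003). Alternate step gradient method. *Optimization*, **52**, 395–415.

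[4] Y.H. Dai, Y. Huang and X.W. Liu (2019). A family of spectral gradient methods for optimization. *Comput. Optim. Appl.*, **74**, 43–65.

[5] Y.H. Dai and X.Q. Yang (2006). A new gradient method with an optimal stepsize property. *Comput. Optim. Appl.*, **33**, 73–88.

[6] G.E. Forsythe (1968). On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.*, **11**, 57–76.

[7] R. Gu (2026). Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800.

[8] Y. Huang, Y.H. Dai, X.W. Liu and H. Zhang (2022). On the asymptotic convergence and acceleration of gradient methods. *J. Sci. Comput.*, **90**, 7.

[9] D. Li, X. Jiang and M. Hong (2026). Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579.

[10] Y. Li and Q. Wang (2026). Convergence of cyclic steepest descent for quadratics with two distinct eigenvalues. arXiv:2610.15335.

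[11] J. Nocedal, A. Sartenaer and C. Zhu (2002). On the behavior of the gradient norm in the steepest descent method. *Comput. Optim. Appl.*, **22**, 5–35. (Contains a further account of the theorem in [1].)

[12] L. Pronzato, H.P. Wynn and A.A. Zhigljavsky (2006). Asymptotic behaviour of a family of gradient algorithms in $R^d$ and Hilbert spaces. *Math. Program.*, **107**, 409–438.

[13] M. Raydan and B.F. Svaiter (2002). Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Comput. Optim. Appl.*, **21**, 155–167.

[14] S. Yang and Y.X. Yuan (2026). The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $R^d$ and Hilbert spaces. arXiv:2608.07839.

[15] T. Yu (2023). The essential best and average rate of convergence of the exact line search gradient descent method. arXiv:2305.09140.
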